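# Order-optimal trivial two-stage group testing for arbitrary complexes of a fixed size

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of $t$ elements hides a family $\Gamma$ of at most $d$ positive $k$-complexes, where $k\ge2$ is fixed and $d$ is known. An error-free test reports whether a pool contains a member of $\Gamma$. A trivial two-stage algorithm tests one batch of pools and then confirms candidate $k$-sets individually. Macula, Rykov and Yekhanin bounded the expected number of complexes found by such an algorithm when $\Gamma$ is uniformly random. We remove the assumption of randomness and find every complex. Up to factors depending only on $k$, we determine how many pools a randomized algorithm needs when it may perform $L$ confirmatory tests in expectation, for all $C_kd\le L\le c_kt^k$. We also determine the order of the least expected total number of tests, and show that finding any fixed fraction of $\Gamma$ costs the same order. For instance, $t$ complexes of size $k=j^2$ take $\Theta(t^j)$ tests, against $\Theta(t^k)$ for a single stage.

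## 1. Group testing for arbitrary complexes

In some screening problems no object is positive by itself, and a response appears only when several particular objects are present together. Torney [16] proposed pooling designs for this situation. It is convenient to test all the pools in parallel and afterwards only to check a list of candidates. In classical group testing this restriction costs a constant factor [4]. Here we find what it costs for complexes. The paper strengthens Theorem 1 of Macula, Rykov and Yekhanin [10], which guarantees an expected fraction of a uniformly random family. Section 6 compares our results with that theorem and with later work.

We write $[t]=\{1,\dots,t\}$ and call a set of cardinality $k$ a $k$-set. The integer $k\ge2$ is fixed. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $k$. The unknown family $\Gamma$ consists of at most $d$ $k$-sets of $[t]$, called *complexes*, where $1\le d\le\binom tk$. A *pool* $P\subseteq[t]$ is *positive* if $S\subseteq P$ for some $S\in\Gamma$, and *negative* otherwise. Tests make no errors.

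A *trivial two-stage algorithm* chooses its pools, possibly at random, before it sees any outcome. It then lists some $k$-sets and gives each of them a *confirmatory test*. A complex is *identified* if it is on the list. The algorithm has *yield* $\varphi$ on a class of families if, for every $\Gamma$ in the class, the expected number of identified complexes is at least $\varphi|\Gamma|$.

One parameter will let us treat random and arbitrary families together.

**Definition 1.** Let $\kappa\ge d^{1/k}$ be real. We call $\Gamma$ a *$(d,\kappa)$-family* if $|\Gamma|\le d$ and, for $0\le h\le k$, every $(k-h)$-set lies in at most $\kappa^h$ members of $\Gamma$.

Every family of at most $d$ complexes is a $(d,d)$-family. We shall see that a random family almost always admits $\kappa=O(d^{1/k})$. The algorithm knows $d$ and $\kappa$.

Let $L$ be a real number with $d\le L\le t^k$. For $1\le i\le k$ put
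$$R_i=\min\{\kappa,\ d^{1/i},\ t(d/L)^{1/i}\},\qquad y_i=\frac dL\Big(\frac t{R_i}\Big)^i,\qquad \psi_i=R_i^k(1+\ln y_i),$$
and let
$$\Psi=\Psi(L)=\psi_1+\dots+\psi_k. \tag{1}$$
Observe that $R_i\le t$, $y_i\ge1$, $R_k=d^{1/k}$ and $y_k=t^k/L$.

Theorem 1 shows that $O(\Psi)$ pools and an expected $O(L)$ confirmatory tests identify every member of any $(d,\kappa)$-family. Theorem 2 shows that $\Omega(\Psi)$ pools are necessary when $L$ is at most a small constant times $t^k$. Corollary 2 gives the resulting optimal total number of tests for arbitrary families.

## 2. Random labels and polynomial pools

The design merges elements into groups at a sequence of levels, from coarse to fine. Each level has its own pool density. We use the constants
$$\eta=\frac{2^{-k-1}}{k+2},\qquad \beta=(8k)^k,\qquad A=\frac{2^{k^2+1}\beta}{\eta}.$$

**Definition 2.** Let $b=\lceil\log_2t\rceil+1$, so that $2t\le2^b<4t$. Let $\pi:[t]\to\{0,1\}^b$ be a uniformly random injection. We call $\pi(u)$ the *label* of $u$ and write $\pi_\ell(u)$ for its first $\ell$ bits. Put $\ell_0=\lfloor(\log_2L)/k\rfloor<b$. For each *level* $\ell$ with $\ell_0<\ell\le b$, set
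$$L_\ell=2^{-(b-\ell)/2}L,\qquad Q_\ell=\max_{1\le i\le k}\ \min\{\kappa,\ d^{1/i},\ 2^\ell(d/L_\ell)^{1/i}\}.$$
Fix a prime $q_\ell$ with $AQ_\ell\le q_\ell\le2AQ_\ell$.

Since $2^{k\ell}>L\ge L_\ell$, the term $i=k$ gives $Q_\ell\ge d^{1/k}\ge1$. The prime therefore exists by Bertrand's postulate, and $q_\ell^k\ge d$.

**Definition 3.** At level $\ell$, give each string $v\in\{0,1\}^\ell$ a uniformly random *point* in $\mathbb F_{q_\ell}^2$. All the points, at all levels, are independent of each other and of $\pi$. For each polynomial $f$ over $\mathbb F_{q_\ell}$ of degree less than $k$, let
$$P_{\ell,f}=\{u\in[t]:\ \text{the point of }\pi_\ell(u)\text{ lies on the graph of }f\}.$$

Thus level $\ell$ has $q_\ell^k$ pools, one for each word of a Reed–Solomon code.

A *tuple* of level $\ell$ is a sequence $s=(s_1,\dots,s_k)$ of strings in $\{0,1\}^\ell$, with repetitions allowed. For a $k$-set $S$ put
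$$\delta(S,s)=|\pi_\ell(S)\setminus\{s_1,\dots,s_k\}|.$$

**Proposition 1.** *Let $s$ be a tuple of level $\ell$ and let $n=2^\ell$. Let $U\subseteq[t]$, and let $S$ be a $k$-set with $|S\setminus U|=r\ge h$. Conditional on any labels of the elements of $U$, the probability that $\delta(S,s)\le h$ is at most $\beta n^{h-r}$.*

**Proof.** Reveal the labels of $S\setminus U$ one at a time. Call an element a *repeat* if its $\ell$-bit prefix is an entry of $s$ or the prefix of an earlier element of $S\setminus U$. At each step at most $2k$ prefixes cause a repeat, and at least $2^{b-1}$ labels are unused. So each element is a repeat with conditional probability at most $4k/n$.

The elements that are not repeats have distinct prefixes outside $s$. Hence $\delta(S,s)\le h$ requires at least $r-h$ repeats. This has probability at most $2^k(4k/n)^{r-h}\le\beta n^{h-r}$. ∎

## 3. Pooling and decoding

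In the first stage we test all the pools $P_{\ell,f}$ at once. Their number is $N=\sum_\ell q_\ell^k$.

Let $s$ be a tuple of level $\ell$ with $r$ distinct entries, and consider their $r$ points. If the points have distinct first coordinates, exactly one polynomial $f$ of degree less than $r$ passes through them. In that case we say that $s$ is *refuted* if $P_{\ell,f}$ is negative. If two first coordinates agree, $s$ is not refuted.

The *children* of a tuple are the $2^k$ tuples obtained by appending one bit to each entry.

**Algorithm 1.** Let $F_{\ell_0}$ consist of all $k$-tuples of strings of length $\ell_0$. For $\ell=\ell_0+1,\dots,b$, let $F_\ell$ consist of the unrefuted children of the members of $F_{\ell-1}$. For each member of $F_b$ of the form $(\pi(u_1),\dots,\pi(u_k))$ with $u_1<\dots<u_k$, give $\{u_1,\dots,u_k\}$ a confirmatory test.

In measuring decoding time we regard the labels, the points and the field inverses as tables stored with the design. A table lookup or an arithmetic operation on $O(\log t)$ bits has unit cost. Examining one tuple then takes time $O(1)$.

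**Example 1.** We illustrate one level with $k=2$, using $\mathbb F_3$ in place of the prescribed field. Let the strings $00,01,10,11$ have the points $(0,0),(1,1),(2,2),(0,1)$. Suppose there is one complex and its elements have prefixes $00$ and $01$. Of the nine pools, only that of $f(x)=x$ is positive.

The tuple $(00,01)$ is kept, as it must be. The false tuple $(01,10)$ is also kept, since its polynomial is again $x$. The tuple $(00,11)$ is kept because its first coordinates agree. The tuple $(01,11)$ has polynomial $f=1$ and is refuted.

## 4. Analysis of the algorithm

Fix a $(d,\kappa)$-family $\Gamma$. While discussing a single level $\ell$, we write $n=2^\ell$, $Q=Q_\ell$ and $q=q_\ell$. For a tuple $s$ and $0\le h\le k$, let
$$X_h(s)=|\{S\in\Gamma:\delta(S,s)=h\}|.$$
Call $s$ *heavy* if $X_h(s)>\eta q^h$ for some $h$. Heaviness depends on $\pi$ but not on the points. We show that the other tuples die out faster than they multiply, and that heavy tuples are few.

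**Proposition 2.** *Algorithm 1 always identifies every complex. Conditional on $\pi$, a tuple that is not heavy escapes refutation with probability at most $2^{-k-1}$.*

**Proof.** Let $S=\{u_1<\dots<u_k\}$ be a complex. If a pool is consulted for the tuple $(\pi_\ell(u_1),\dots,\pi_\ell(u_k))$, that pool contains $S$ and is positive. So these tuples are never refuted, and $S$ is listed.

Now fix $\pi$ and a tuple $s$ that is not heavy. With probability at most $k^2/q\le\eta$, two distinct entries have points with the same first coordinate. Otherwise, condition on the points of the entries, which determine $f$. The point of every other string lies on the graph of $f$ independently with probability $1/q$. So a complex $S$ lies in $P_{\ell,f}$ with probability $q^{-\delta(S,s)}$. The probability that $s$ is not refuted is therefore at most
$$\eta+\sum_{h=0}^kX_h(s)q^{-h}\le(k+2)\eta=2^{-k-1}.\qquad∎$$

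**Lemma 1.** *The expected number of heavy tuples of level $\ell$ is $O(d+L_\ell)$.*

**Proof.** Fix $h$, and let $W$ be the expected number of tuples with $X_h(s)>\eta q^h$. Proposition 1 with $U=\emptyset$ gives $\mathbb EX_h(s)\le\beta dn^{h-k}$. There are $n^k$ tuples, so Markov's inequality gives
$$W\le(\beta/\eta)\,d\,(n/q)^h. \tag{2}$$
This is $O(d)$ if $h=0$ or $q\ge n$. Assume from now on that $h\ge1$ and $q<n$. By the definition of $Q$, one of the following cases holds.

*Case 1: $Q\ge n(d/L_\ell)^{1/h}$.* Then (2) gives $W\le(\beta/\eta)L_\ell$.

*Case 2: $Q\ge d^{1/h}$.* Then $X_h(s)\le d\le(q/A)^h\le\eta q^h$, so $W=0$.

*Case 3: $Q\ge\kappa$.* Then $\kappa\le q/A<n$. Call a sequence $(S_0,\dots,S_k)$ of complexes *fresh* if
$$|S_j\setminus U_j|>h\quad(1\le j\le k),\qquad\text{where }U_j=S_0\cup\dots\cup S_{j-1}.$$
Fix $s$. Let $Z$ count the fresh sequences with $\delta(S_j,s)=h$ for every $j$.

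The set $U_j$ has at most $2^{k^2}$ subsets. A complex $S$ with $|S\setminus U_j|=r$ meets $U_j$ in a $(k-r)$-set, and each such set lies in at most $\kappa^r$ complexes. In particular, at most $2^{k^2}\kappa^h\le\eta q^h/2$ complexes have $|S\setminus U_j|\le h$. Choosing the $S_j$ one after another, we see that
$$X_h(s)>\eta q^h\quad\text{implies}\quad Z\ge(\eta q^h/2)^{k+1}. \tag{3}$$

Next we bound $\mathbb EZ$. The conditions on $S_0,\dots,S_{j-1}$ involve only the labels of $U_j$. Given those labels, Proposition 1 shows that the expected number of admissible choices of $S_j$ is at most
$$2^{k^2}\max_{h<r\le k}\kappa^r\beta n^{h-r}\le\frac{2^{k^2}\beta\kappa^{h+1}}n\le\frac{\eta q^h}2\cdot\frac qn .$$
(For $h=k$ there are no admissible choices, and the last bound still holds.) It follows that
$$\mathbb EZ\le\beta dn^{h-k}\Big(\frac{\eta q^h}2\Big)^k\Big(\frac qn\Big)^k .$$
Apply Markov's inequality with (3) and sum over the $n^k$ tuples. This gives
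$$W\le(2\beta/\eta)\,d\,(q/n)^{k-h}=O(d).$$

Summing over $h$ completes the proof. ∎

**Lemma 2.** *The number of pools satisfies $N\le5(8A)^k\Psi$.*

**Proof.** Write $\ell=b-j$. Since $2^b<4t$,
$$2^\ell(d/L_\ell)^{1/i}\le4\cdot2^{-j/2}\,t(d/L)^{1/i}=4\cdot2^{-j/2}R_i\,y_i^{1/i}.$$
The $i$th minimum in the definition of $Q_\ell$ is therefore at most $4R_i\min\{1,2^{-j/2}y_i\}$. Hence
$$N\le(8A)^k\sum_{i=1}^kR_i^k\sum_{j\ge0}\min\{1,2^{-j/2}y_i\}.$$
In the inner sum at most $2\log_2y_i+1$ terms equal $1$, and the others add up to less than $4$. So the inner sum is at most $5(1+\ln y_i)$. ∎

**Theorem 1.** *Let $k\ge2$ be fixed, $\kappa\ge d^{1/k}$ and $d\le L\le t^k$. Algorithm 1 tests $O(\Psi)$ first stage pools. For every $(d,\kappa)$-family it identifies all the complexes with certainty, performs an expected $O(L)$ confirmatory tests, and has expected decoding time $O(\Psi+L)$. With $\kappa=d$ this holds for every family of at most $d$ complexes.*

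**Proof.** Lemma 2 bounds the number of pools, and Proposition 2 shows that all complexes are identified.

Let $e_\ell=\mathbb E|F_\ell|$, so that $e_{\ell_0}=2^{k\ell_0}\le L$. The set $F_{\ell-1}$ is determined by $\pi$ and the points of earlier levels, and the points of level $\ell$ are independent of these. Each member of $F_{\ell-1}$ has $2^k$ children. Proposition 2 and Lemma 1 therefore give
$$e_\ell\le\tfrac12e_{\ell-1}+C(d+L_\ell) \tag{4}$$
for a constant $C\ge1$. Since $d+L_\ell\le2L$, induction gives $e_b\le4CL$. This bounds the expected number of confirmatory tests.

The expected decoding time is $O(\sum_\ell e_\ell)$. Each level has at least $d$ pools, and $\sum_\ell L_\ell\le4L$. Summing (4) over the levels gives $\sum_\ell e_\ell\le2L+2C(N+4L)$. ∎

If a fixed bound on the second stage is wanted, as in [10], stop after $4CL/\varepsilon$ confirmatory tests. By Markov's inequality the whole family is still identified with probability at least $1-\varepsilon$.

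To specialize the theorem to random families, we need to know when the last term of (1) dominates.

**Lemma 3.** *If $\gamma\ge1$ and $R_i\le\gamma d^{1/k}$, then $\psi_i\le\gamma^k\psi_k$.*

**Proof.** Put $z=d/R_i^k$. Since $R_i\le t$, we have $y_i\le(d/L)(t/R_i)^k=zy_k$. Thus $\psi_i\le(d/z)(1+\ln z+\ln y_k)$. If $z\ge1$, this is at most $\psi_k$ because $1+\ln z\le z$. If $z<1$, it is at most $\psi_k/z\le\gamma^k\psi_k$. ∎

**Corollary 1.** *Let $\Gamma$ consist of $d$ $k$-sets drawn uniformly without replacement, and let $d\le L\le t^k$. With $\kappa=6k^kd^{1/k}$, Algorithm 1 identifies all $d$ complexes using $N=O(d\ln(et^k/L))$ pools, an expected $O(L)$ confirmatory tests and expected decoding time $O(N+L)$.*

**Proof.** Put $\gamma=6k^k$ and $z=d^{1/k}\in[1,t]$. The bound on $N$ follows from Lemmas 2 and 3.

Let $K$ be a $(k-h)$-set with $1\le h<k$, and let $r=\lceil\kappa^h\rceil\ge\gamma z^h$. The fraction $\rho$ of $k$-sets that contain $K$ is at most $(k/t)^{k-h}$. So $K$ lies in $r$ or more complexes with probability at most
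$$\binom dr\rho^r\le\Big(\frac{ed\rho}r\Big)^r\le\Big(\frac z{2t}\Big)^{\gamma z}\le t^{-\gamma}.$$
The last step uses $(z/2t)^z\le2^{-z}z/t\le1/t$. There are at most $t^k$ such sets $K$. Hence $\Gamma$ fails to be a $(d,\kappa)$-family with probability at most $t^{-k}$.

If it does fail, the algorithm still identifies every complex, since that part of Proposition 2 used no assumption on $\Gamma$. It examines $O(t^k)$ tuples in any case. So failure adds only $O(1)$ to the expectations in the proof of Theorem 1. ∎

## 5. A class of hard families

We now show that $\Psi$ cannot be reduced. In the families below, many complexes share a hidden core. A sparse pool usually misses every core, and a dense pool that contains a core is almost certainly positive. No pool size avoids both effects.

**Definition 4.** Let $i,q,a,g$ be positive integers with $i\le k$, $a\le q^{k-i}$ and $kqg\le t$. Take disjoint sets $V_1,\dots,V_k\subseteq[t]$. For $j\le i$, the set $V_j$ is divided into $q$ *blocks* of size $g$. For $j>i$, it has $q$ elements, each regarded as a block.

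Fix $a$ distinct *cores*, each consisting of one element from every $V_j$ with $j>i$. (For $i=k$ the only core is empty.) A *cell* is specified by a core and one block from each of $V_1,\dots,V_i$. It consists of the $G=g^i$ $k$-sets formed by the core and one element from each of those blocks. There are $m=aq^i$ cells, and they are pairwise disjoint.

Apply a uniformly random permutation $\sigma$ of $[t]$ to this structure. Then form $\Gamma$ by choosing one member of each cell, uniformly and independently.

If a $(k-h)$-set lies in a member of $\Gamma$, it fixes the blocks in $k-h$ of the sets $V_j$. At most $q^h$ cells agree with those blocks. So $\Gamma$ is always a $(d,\kappa)$-family, provided that $m\le d$ and $q\le\kappa$.

Entropies below use natural logarithms. We need the following form of the Chernoff bound, which holds for sampling without replacement by [7, Theorem 4]. A hypergeometric variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

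**Lemma 4.** *For every fixed pool $P$, its outcome $Y_P$ satisfies $H(Y_P\mid\sigma)=O(aq^{i-k})$.*

**Proof.** Fix $\sigma$, and put $\theta=\prod_{j\le i}(|P\cap V_j|/g)$. If $P$ contains no core, it is certainly negative and its outcome has entropy $0$.

Suppose that $P$ contains a core $K$. The cells with core $K$ place their complexes in $P$ independently, with probabilities that add up to $\theta$. So $P$ is negative with probability $\nu\le e^{-\theta}$. The entropy of its outcome is then at most $\nu\ln(e/\nu)\le2\sqrt\nu$. Averaging over $\sigma$,
$$H(Y_P\mid\sigma)\le2\sum_K\Pr(K\subseteq P)\ \mathbb E\big[e^{-\theta/2}\mid K\subseteq P\big]. \tag{5}$$

To evaluate this, we may regard the structure as fixed and $P$ as a uniformly random set of its size. Let $x=q|P|/t$. Then $\Pr(K\subseteq P)\le(x/q)^{k-i}$, which proves the lemma when $x\le4k$.

Suppose that $x>4k$, so that $|P|>4k$. Given $K\subseteq P$, each $|P\cap V_j|$ with $j\le i$ is hypergeometric, with mean at least $(|P|/2)qg/t=xg/2$. Except with probability $ke^{-x/16}$, all of these exceed $xg/4$, and then $\theta\ge x/4$. So the right side of (5) is at most
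$$2(k+1)\,aq^{i-k}\,x^{k-i}e^{-x/16}=O(aq^{i-k}).\qquad∎$$

**Proposition 3.** *Let $\Gamma$ be drawn as in Definition 4, and suppose that $mG/L\ge8u$ with $u\ge1$. Suppose that an algorithm identifies at least $\varphi m$ complexes and performs at most $\varphi L$ confirmatory tests, both in expectation. Then its expected number of pools is $\Omega(\varphi q^k(1+\ln u))$.*

**Proof.** Let $\Sigma$ consist of $\sigma$ and the random choices of the algorithm. Let $Y$ be the vector of first stage outcomes and $\bar N$ its expected length. The pools are independent of $\sigma$ and $\Gamma$, so Lemma 4 and subadditivity give
$$H(Y\mid\Sigma)=O(\bar Naq^{i-k}). \tag{6}$$

Let $Z_c$ be the complex chosen in cell $c$, and let $\Lambda_c$ be the set of listed $k$-sets in that cell. The set $\Lambda_c$ is determined by $(Y,\Sigma)$. Given $\Sigma$, the $Z_c$ are independent and uniform. Therefore
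$$H(Y\mid\Sigma)\ge I\big((Z_c)_c;Y\mid\Sigma\big)\ge\sum_c\big(\ln G-H(Z_c\mid Y,\Sigma)\big). \tag{7}$$

Put $\lambda=\ln(mG/L)>0$. Compare the conditional law of $Z_c$ with the law that gives relative weight $e^\lambda$ to each member of $\Lambda_c$ and weight $1$ to each other member of the cell. Relative entropy is nonnegative, so
$$H(Z_c\mid Y,\Sigma)\le\mathbb E\ln\big(G+e^\lambda|\Lambda_c|\big)-\lambda\Pr(Z_c\in\Lambda_c)\le\ln G+\frac{e^\lambda}G\,\mathbb E|\Lambda_c|-\lambda\Pr(Z_c\in\Lambda_c).$$
Substituting in (7) and using $\ln8>2$, we obtain
$$H(Y\mid\Sigma)\ge\lambda\varphi m-e^\lambda\varphi L/G=\varphi m(\lambda-1)\ge\varphi aq^i(1+\ln u).$$
Comparison with (6) gives the result. ∎

**Theorem 2.** *Let $k\ge2$ be fixed and put $c_0=(2k)^{-k}/8$. Let $\kappa\ge d^{1/k}$, $d\le L\le c_0t^k$ and $0<\varphi\le1$. Suppose that a trivial two-stage algorithm has yield $\varphi$ on the $(d,\kappa)$-families and performs at most $\varphi L$ confirmatory tests in expectation on each of them. Then its expected number of pools is $\Omega(\varphi\Psi)$.*

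**Proof.** We show that the expected number of pools is $\Omega(\varphi\psi_i)$ for each $i$. In every application of Definition 4 we take $g=\lfloor t/(kq)\rfloor$.

For $i=k$, take $q=\lfloor d^{1/k}\rfloor$ and $a=1$. Then $q\le\kappa$ and $d/2^k\le m=q^k\le d$. Since $q\le L^{1/k}\le t/(2k)$, we have $g\ge t/(2kq)\ge1$. Hence
$$mG/L\ge\frac{t^k}{(2k)^kL}=8c_0y_k,\qquad\text{where }c_0y_k\ge1.$$
Proposition 3 gives the bound $\Omega(\varphi d(1+\ln(c_0y_k)))$, which is $\Omega(\varphi\psi_k)$.

Now let $i<k$. If $R_i\le64k\,d^{1/k}$, then $\psi_i=O(\psi_k)$ by Lemma 3, and we are done. Otherwise take
$$q=\lceil R_i/(64k)\rceil,\qquad a=\lfloor d/q^i\rfloor .$$
Then $d^{1/k}<q\le R_i/(32k)$. In particular $q\le\kappa$ and $q^i\le d$. It follows that $1\le a\le q^{k-i}$ and $d/2\le m\le d$. Also $t/(kq)\ge32t/R_i\ge32$, so $g\ge16t/R_i$. Thus
$$mG/L\ge\frac d{2L}\Big(\frac{16t}{R_i}\Big)^i\ge8y_i.$$
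Proposition 3 now gives $\Omega(\varphi R_i^k(1+\ln y_i))=\Omega(\varphi\psi_i)$. ∎

Dividing $L$ by a constant multiplies each $R_i$ and $y_i$ by at most that constant. So Theorems 1 and 2 give a constant $C'$ with the following property. For $C'd\le L\le c_0t^k$, the least number of pools that identifies every $(d,\kappa)$-family with at most $L$ expected confirmatory tests is $\Theta(\Psi(L))$.

We next add the costs of the two stages for arbitrary families. Define
$$T=\max_{1\le i\le k}T_i,\qquad T_i=\begin{cases}d^{k/i}\big(1+\ln(t^i/d^{k/i})\big)&\text{if }d\le t^{i^2/k},\\[2pt](dt^i)^{k/(k+i)}&\text{if }d>t^{i^2/k}.\end{cases}$$

**Corollary 2.** *Let $k\ge2$ be fixed, $1\le d\le\binom tk$ and $0<\varphi\le1$. Among trivial two-stage algorithms with yield $\varphi$ on all families of at most $d$ complexes, the least worst-case expected total number of tests is $\Theta(\varphi T)$. In particular, an expected $O(T)$ tests identify every complex.*

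**Proof.** Take $\kappa=d$. Then $\psi_i(L)$ equals $d^{k/i}(1+\ln(t^i/L))$ for $L\le t^i$, and $(dt^i/L)^{k/i}$ for $L\ge t^i$. These formulas define a decreasing function of all $L>0$.

If $d>t^{i^2/k}$, then $t^i\le T_i\le t^k$ and $\psi_i(T_i)=T_i$. Otherwise put $w=1+\ln(t^i/d^{k/i})\ge1$. Then $T_i=d^{k/i}w\le t^i$, and $\psi_i(T_i)=d^{k/i}(w-\ln w)$ lies between $T_i/2$ and $T_i$. Since also $T_k\ge d$, we have
$$d\le T\le t^k,\qquad T/2\le\Psi(T)\le kT. \tag{8}$$

For the upper bound, run Algorithm 1 with $L=T$ with probability $\varphi$, and otherwise do nothing.

For the lower bound, suppose that an algorithm with yield $\varphi$ uses at most $\varphi L$ tests in expectation on every family. A family of size $d$ shows that $L\ge d$. If $L\ge c_0T$, we are done. Otherwise Theorem 2 applies, and the expected number of pools is $\Omega(\varphi\Psi(L))$. This is $\Omega(\varphi T)$, since $\Psi(L)\ge\Psi(T)\ge T/2$. ∎

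**Example 2.** For pairs, one checks that $T_2\le3T_1$. The optimal total is therefore $\Theta(d^2\ln(et/d^2))$ when $d\le\sqrt t$, and $\Theta((dt)^{2/3})$ when $d\ge\sqrt t$.

Now let $k=j^2$ and $d=t$, with $t$ large. Then $T_j=t^j$, and every other $T_i$ has a smaller exponent. So $\Theta(t^j)$ tests are necessary and sufficient.

A one-stage algorithm that outputs $\Gamma$ with probability at least $1/2$ can be followed by at most $d$ confirmatory tests to give yield $1/2$. By Theorem 2 with $L=2t$, it needs $\Omega(\psi_1(2t))=\Omega(t^k)$ pools. For 4-complexes, a confirmatory stage thus lowers the order from $t^4$ to $t^2$.

## 6. Remarks

Theorem 1 of [10] combines $m$ random rows with an $\alpha$-almost $k$-disjunct matrix of $n$ rows. For a uniformly random family, it guarantees an expected $\alpha d\Phi$ complexes from $mn$ pools and at most $m$ confirmatory tests. Here $\Phi$ is the probability that some random row contains a given complex and no other.

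A row isolates at most one complex, so symmetry and convexity give $1-\Phi\ge(1-1/d)^m$. Almost disjunctness forces $2^n\ge\alpha\binom tk$. For $d\ge2$, $t\ge2k$ and $\varepsilon\le1/2$, that theorem therefore needs $\Omega(d\log t\log(1/\varepsilon))$ pools to guarantee a fraction $1-\varepsilon$. In the same model, Corollary 1 finds every complex with $O(d\ln(et^k/d))$ pools and an expected $O(d)$ confirmatory tests.

For arbitrary families, the estimate in Section 6 of [10] needs order $d^k\log t$ pools to guarantee a fixed fraction. Corollary 2 proves this order optimal when $t\ge d^{k+\varepsilon}$, for fixed $\varepsilon>0$. When $t\le d^{k-\varepsilon}$, it improves the order by a power of $d$.

Random families have since been studied with one stage and a small probability of error. For $d$ a power of $t$, order $d\log t$ tests suffice; see Li, Fresacher and Scarlett [9] for pairs, and Austhof, Reyzin and Tani [2] and Pham and Ta [11] for fixed $k$. The decoding time in [11] is $d^{2-1/k}$ up to logarithms. Ta [14] obtains $O(d\log t)$ for pairs. So the order $d\log t$ in the random model is not new.

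For arbitrary families, cover-free codes give deterministic one-stage designs with $O(d^{k+1}\log t)$ pools [5]. For pairs, Abasi and Bshouty [1] give a zero-error trivial two-stage algorithm with an expected $O(d^2\log t)$ tests, and a one-stage lower bound of that order for large $t$. They also reach $O(d^{4/3}\log t)$ with small error by allowing large pools in the second stage, which is outside our model.

The principle that false candidates gather around sets of high degree appears in [1]. A related method is used by Sheffield, Vassilevska Williams and Xi [13, Section 8]. Their recovery algorithm for partite hypergraphs starts from $\tilde O(h^k)$ non-adaptive tests on pools of density about $1/h$ and a count of codegrees. We do not claim that principle. Our contribution is the whole trade-off (1), with upper and lower bounds that agree to a constant factor, together with the decoding time of Theorem 1.

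Several tools are borrowed. Refining a list of candidates level by level is due to Price and Scarlett [12] and Cheraghchi and Nakos [3], and was carried over to random graphs and hypergraphs in [15, 11]. Pools from polynomials go back to Kautz and Singleton [8]. For $k=2$, a level of our design is the point–line dual of the affine design in [14], which also examines a candidate in constant time. The count of fresh sequences resembles the disjoint families argument of Erdős and Tetali [6], and hidden stars are used for lower bounds in [1]. The random labels and the varying field sizes are what adapt the splitting method to arbitrary families.

Our design is random. At the price of one logarithmic factor, and with no claim of fast decoding, a single fixed design serves all families.

**Theorem 3.** *Let $k\ge2$ be fixed, $\kappa=d$ and $d\le L\le t^k$. There is a fixed set of $O(\Psi\log t)$ pools such that, for every family of at most $d$ complexes, at most $2^{2k+1}L$ $k$-sets lie in no negative pool. Hence a deterministic trivial two-stage algorithm identifies every such family with $O(T\log t)$ tests.*

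**Proof.** Let $R=\max_iR_i$, $m=2^{k+1}d$ and $q=\lceil2^{k+1}R\rceil$. Then $q^k\ge m$. Call an $(m,q)$-family with exactly $m$ members *spread*.

We first show that a family $F$ of $k$-sets with no spread subfamily has at most $2^{2k+1}L$ members. Take a maximal $(m,q)$-family $F'\subseteq F$, so that $|F'|<m$. Call a $(k-h)$-set *full* if it lies in exactly $q^h$ members of $F'$. Every member of $F$ contains a full set: a member of $F'$ is itself full, and for the others this follows from maximality.

There are at most $\binom khm/q^h$ full $(k-h)$-sets, and there are none unless $q^h<m$. If $h\ge1$ and $q^h<m$, then $R_h\le R<d^{1/h}$. So $R_h=t(d/L)^{1/h}$, and therefore $d(t/q)^h\le L$. This last inequality also holds for $h=0$. Consequently
$$|F|\le\sum_{h:\,q^h<m}\binom khm\,(t/q)^h\le2^{2k+1}L.$$

Now fix $\Gamma$ and a spread family $F'$. Let a pool include each element independently with probability $1/q$, and let $X$ count the members of $F'$ in it. Then $\mathbb EX=mq^{-k}$. Grouping pairs of members by their intersection gives $\mathbb EX^2\le2^k\,\mathbb EX$. Hence
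$$\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge2dq^{-k}.$$
The pool is positive with probability at most $dq^{-k}$. So with probability at least $dq^{-k}$ it is negative and contains a member of $F'$.

There are at most $t^{k(d+m)}$ pairs $(\Gamma,F')$. Take $\lceil k(2^{k+1}+2)q^k\ln t\rceil=O(\Psi\log t)$ independent pools. By the union bound, some choice of them includes such a pool for every pair. For that choice and any $\Gamma$, the $k$-sets in no negative pool contain no spread family, which proves the first assertion.

These $k$-sets include all the complexes. The second assertion follows by taking $L=T$ and using (8). ∎

All our results concern orders of growth for fixed $k$. The constants are large, and we claim no gain on small instances such as Example 2 of [10]. We have not determined the leading constants, the correct dependence on $k$, or whether the logarithm in Theorem 3 is necessary.

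## References

[1] H. Abasi, N.H. Bshouty, On learning graphs with edge-detecting queries, in: Algorithmic Learning Theory, 2019; arXiv:1803.10639.

[2] B. Austhof, L. Reyzin, E. Tani, Non-adaptive learning of random hypergraphs with queries, arXiv:2501.12771, 2025.

[3] M. Cheraghchi, V. Nakos, Combinatorial group testing and sparse recovery schemes with near-optimal decoding time, in: FOCS, 2020.

[4] A. De Bonis, L. Gąsieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, SIAM J. Comput. 34 (2005) 1253–1270.

[5] A. D'yachkov, P. Vilenkin, A. Macula, D. Torney, Families of finite sets in which no intersection of $\ell$ sets is covered by the union of $s$ others, J. Combin. Theory Ser. A 99 (2002) 195–218.

[6] P. Erdős, P. Tetali, Representations of integers as the sum of $k$ terms, Random Structures Algorithms 1 (1990) 245–261.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

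[8] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, IEEE Trans. Inform. Theory 10 (1964) 363–377.

[9] Z. Li, M. Fresacher, J. Scarlett, Learning Erdős–Rényi random graphs via edge detecting queries, in: NeurIPS, 2019.

[10] A.J. Macula, V.V. Rykov, S. Yekhanin, Trivial two-stage group testing for complexes using almost disjunct matrices, Discrete Appl. Math. 137 (2004) 97–107.

[11] H. Pham, H. Ta, A fast hierarchical splitting approach for non-adaptive learning of random hypergraphs, arXiv:2605.09970, 2026.

[12] E. Price, J. Scarlett, A fast binary splitting approach to non-adaptive group testing, in: APPROX/RANDOM, 2020.

[13] N. Sheffield, V. Vassilevska Williams, Z. Xi, The limits of black-box reductions for all-pairs triangle detection, arXiv:2608.19092, 2026.

[14] H. Ta, Non-adaptive learning of sparse Erdős–Rényi graphs via affine splitting, arXiv:2609.33704, 2026.

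[15] H. Ta, J. Scarlett, A fast binary splitting approach for non-adaptive learning of Erdős–Rényi graphs, 2026.

[16] D.C. Torney, Sets pooling designs, Ann. Comb. 3 (1999) 95–101.
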